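# On the Label Threshold of Spectral Kernel-Target Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Cristianini, Shawe-Taylor, Elisseeff and Kandola proposed a transduction method that weights each eigenvector of the Gram matrix by its squared correlation with the known labels. We determine how many labels it needs when each of $m$ labels is revealed independently, $\ell$ are revealed on average, and $1\ll\ell\ll m$. Every kernel has a threshold of order $\sqrt m+(m\Pi)^{1/3}$, where $\Pi$ is the sum of the fourth powers of the eigenvector entries. Well above it, the whole-sample alignment approaches the best value these eigenvectors allow. Well below it, that alignment tends to zero for every target. A similar threshold governs the test alignment, provided the eigenbasis stays away from the coordinate basis. The worst case is $m^{2/3}$.

We construct a kernel whose Parzen classifier is perfect from one label, but has error tending to $1/2$ after adaptation when $\ell=o(m^{3/5})$, and we show that this exponent is sharp. Other monotone weightings lower the worst-case alignment threshold to $\sqrt m$ and no further. A rule that first truncates the eigenvectors attains the minimax loss in whole-sample alignment, which is of order $\sqrt{\ln(m/\ell)/\ell}$ when $8\le\ln(m/\ell)\le\ell$ and $m$ is a power of two.

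**Keywords:** Alignment, transduction, label complexity, lower bounds, eigenvectors

## 1 Introduction

The alignment of a kernel with a target is the cosine between its Gram matrix and the matrix $yy'$ of label products. Cristianini et al. [5] showed that for a fixed kernel it is concentrated. They then proposed to adapt the kernel by keeping the eigenvectors of the Gram matrix of all the data and choosing new eigenvalues from the labelled part. Concentration suggests that the adapted kernel should be well aligned with the hidden labels too, and their experiments, with at least a fifth of the data labelled, mostly agree. They left aside a uniform bound over the family being searched.

The difficulty is that every unlabelled point brings another eigenvalue to fit. We show that the number of labels required must therefore grow polynomially with the sample size $m$. We find its order for each kernel, and we determine how much a different choice of weights can save.

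Lanckriet et al. [7] recover the method as a special case of a convex programme, and give upper bounds for transduction with learned kernels. Cortes et al. [4] analyse concentration and learning for centred alignment. The closest earlier bounds we know are those of [3]. For margin classifiers over $N$ bounded base kernels they scale as $N^{1/4}/\sqrt\ell$ under a Euclidean constraint on the weights, and as $\sqrt{\ln N/\ell}$ for convex weights. These anticipate the scales $\sqrt m$ and $\ln m$ below. They do not show that the method fails on any given kernel, and they do not detect the exponents $2/3$ and $3/5$, which come from eigenvectors with large entries. Zhu et al. [10] constrain the new weights to follow the order of the old eigenvalues, and Zhai et al. [9] analyse transforms of the eigenvalues. Our polynomial lower bounds do not apply to such methods.

Section 2 defines the problem. Section 3 finds the threshold on the whole sample, and Section 4 treats the test set and the Parzen classifier. Section 5 considers other weightings, and Section 6 gives examples, including one that attains the worst case.

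## 2 Alignment

Let $S$ be a sample of $m$ points with labels $y\in\{-1,1\}^m$, and let $v_1,\dots,v_m$ be an orthonormal eigenbasis of its Gram matrix $K$, chosen before any label is revealed. Each point is labelled independently with probability $p=\ell/m$, and $\delta_x$ is the indicator that $x$ is labelled. Write $L$ and $U$ for the labelled and unlabelled sets. The vector $y_L$ is $y$ with its entries outside $L$ set to zero, and $y_U=y-y_L$. We write $\|v\|_U$ for the Euclidean norm of $v$ on $U$, and $M_{UU}$ for a principal submatrix. Powers and products of vectors are taken entrywise. Put

$$s=p\sqrt m=\frac{\ell}{\sqrt m},\qquad c_i=\frac{\langle v_i,y\rangle}{\sqrt m},\qquad \hat c_i=\frac{\langle v_i,y_L\rangle}{s},\qquad \beta_i=\frac{\langle v_i,y_U\rangle^2}{|U|}.$$

Then $\mathbb E\hat c=c$ and $\sum_i c_i^2=\sum_i\beta_i=1$.

**Definition 1** *For weights $\alpha\ge0$ let $K_\alpha=\sum_i\alpha_iv_iv_i'$. Its whole-sample alignment and test alignment are*

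$$A_S(\alpha)=\frac{\langle\alpha,c^2\rangle}{\|\alpha\|_2},\qquad A_U(\alpha)=\frac{\langle\alpha,\beta\rangle}{\|(K_\alpha)_{UU}\|_F},$$

*with $0/0=0$. The adapted kernel is $G=K_{\hat c^2}$.*

These are the alignments of [5] on $S$ and on $U$. The matrix $G$ is given by their equation (2), with the inner products taken over the labelled points, as in [7]. The maximum of $A_S$ is $A^*=\|c\|_4^2$, attained at $\alpha=c^2$, and it is at least the alignment of $K$.

By the Cauchy-Schwarz inequality and $\|(K_\alpha)_{UU}\|_F\le\|\alpha\|_2$,

$$A_S(\alpha)\ge A^*-2\|\alpha-c^2\|_2,\qquad A_U(\alpha)\ge A_S(\alpha)-\|\beta-c^2\|_2. \tag{1}$$

Positive semidefinite matrices have nonnegative inner products, so also

$$\|(K_\alpha)_{UU}\|_F^2\ge\sum_i\alpha_i^2\|v_i\|_U^4. \tag{2}$$

Except in Theorem 9, our statements concern sequences of problems with $\ell\to\infty$ and $p\to0$. Limits and $o(\cdot)$, $O(\cdot)$ bounds for random quantities are in probability. It suffices to prove such a limit along a further subsequence of any given subsequence, and we use this to separate cases. The letter $C$ denotes a constant that may change from line to line.

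## 3 Concentration

Write $\hat c=c+e$, where

$$e_i=\xi_i/s,\qquad \xi_i=\sum_x(\delta_x-p)y_xv_i(x).$$

Each $e_i$ has variance at most $1/\ell$, but the norm of $G$ involves the fourth powers of all of them. For a set $I$ of indices let $\Pi_I=\sum_{i\in I}\|v_i\|_4^4$, and let $\Pi\in[1,m]$ be the sum over all indices. We use the following form of the Efron-Stein inequality.

**Theorem 2** *(see [2]) Let $Z$ be a function of independent Bernoulli$(p)$ variables $\delta_x$, and let $\Delta_xZ$ be its change when $\delta_x$ goes from $0$ to $1$. Then $\operatorname{Var}Z\le p\,\mathbb E\sum_{x:\delta_x=0}(\Delta_xZ)^2$.*

**Lemma 3** *Let $I$ be a fixed set of indices and $Z_j=\sum_{i\in I}\xi_i^j$. Then*

$$\mathbb EZ_2=p(1-p)|I|,\qquad \operatorname{Var}Z_2\le 10p|I|,$$
$$\mathbb EZ_4=(1+O(p))(3p^2|I|+p\Pi_I),\qquad \operatorname{Var}Z_4\le C(p^3|I|+p\Pi_I).$$

*In particular, for $j=2,4$, $Z_j/\mathbb EZ_j\to1$ whenever $\mathbb EZ_j\to\infty$. Moreover*

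$$\|ce\|_2=o(1),\quad \langle\hat c^2,c^2\rangle=A^{*2}+o(1),\quad \|\beta-c^2\|_2=o(1),\quad \langle\hat c^2,\beta\rangle=O(1). \tag{3}$$

**Proof**: Let $\kappa=p(1-p)$. Expanding moments in cumulants gives

$$\mathbb E\xi_i^2=\kappa,\qquad \mathbb E\xi_i^4=3\kappa^2+\kappa(1-6\kappa)\|v_i\|_4^4,\qquad \mathbb E\xi_i^6\le C(p^3+p\|v_i\|_4^4). \tag{4}$$

The means follow. Labelling an unlabelled point $x$ adds $y_xv_i(x)$ to each $\xi_i$. Hence, with sums over $i\in I$,

$$\Delta_xZ_2=2y_x\sum\xi_iv_i(x)+\sum v_i(x)^2,$$
$$|\Delta_xZ_4|\le4\Big|\sum\xi_i^3v_i(x)\Big|+8\sum\xi_i^2v_i(x)^2+3\sum v_i(x)^4.$$

Square and sum over $x$. Use orthonormality for the first term in each line, and Cauchy-Schwarz with $\sum_iv_i(x)^2\le1$ for the others. The results are at most $8Z_2+2|I|$ and $C(Z_6+Z_4+\Pi_I)$. Theorem 2 and (4) give the variances.

Next, $\mathbb E\|ce\|_2^2\le1/\ell$ and $\langle\hat c^2,c^2\rangle=\|c^2+ce\|_2^2$, which proves the first two claims in (3). Finally,

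$$\beta=\frac m{|U|}\big((1-p)c-pe\big)^2,\qquad \frac m{|U|}\to1,\qquad p^2\,\mathbb E\|e\|_4^4\le\frac{4p^3m}{s^4}=\frac4\ell.$$

Thus $\|pe\|_4\to0$, which gives the third claim. The fourth follows from $\langle\hat c^2,\beta\rangle\le(2+o(1))\big(\langle\hat c^2,c^2\rangle+2p^2\|ce\|_2^2+2p^2\|e\|_4^4\big)$. □

**Theorem 4** *Let $\nu=3m/\ell^2+m\Pi/\ell^3$. For every sequence of kernels and targets:*

*(a) if $\nu\to0$, then $A_S(\hat c^2)=A^*-o(1)$;*

*(b) if $\nu\to\infty$, then $A_S(\hat c^2)\to0$;*

*(c) if $\Pi/\sqrt m$ tends to $0$ or to $\infty$, then*

$$A_S(\hat c^2)=\frac{A^{*2}}{\sqrt{A^{*2}+\nu}}+o(1).$$

**Proof**: Apply Lemma 3 to all indices. We have $\|e\|_4^4=Z_4/s^4$, $\mathbb EZ_4=(1+o(1))\nu s^4$, and

$$A_S(\hat c^2)=\frac{A^{*2}+o(1)}{\|c+e\|_4^2}.$$

(a) Here $\|e\|_4\to0$. Since $\|\hat c^2-c^2\|_2\le\|e\|_4(2+\|e\|_4)$, the claim follows from (1).

(b) It suffices to show that $\|e\|_4\to\infty$. If $s\to0$, use $Z_4\ge Z_2^2/m$ and $Z_2=(1+o(1))\ell$ to get $\|e\|_4^4\ge(1-o(1))/s^2$. If $s$ is bounded away from zero, then $\mathbb EZ_4\to\infty$, so $\|e\|_4^4=(1+o(1))\nu$.

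(c) By (a) and (b) we may assume that $\nu$ has a finite positive limit. Then $s$ is bounded away from zero, because $\nu\ge3/s^2$. We claim that $\|e\|_4^4=\nu+o(1)$. If $s\to\infty$, this holds because $\mathbb EZ_4\to\infty$. If $s$ is bounded, so is $s\Pi/\sqrt m=p\Pi\le\nu s^4$. The hypothesis then forces $p\Pi\to0$, and $\operatorname{Var}Z_4\le C(ps^2+p\Pi)\to0$, which proves the claim.

The cross terms in $\|c+e\|_4^4$ are at most $C\|ce\|_2(1+\|e\|_4^2)=o(1)$. Hence $\|c+e\|_4^4=A^{*2}+\nu+o(1)$. □

The threshold is therefore $\ell\asymp\sqrt m+(m\Pi)^{1/3}$, which lies between $m^{1/2}$ and $m^{2/3}$ in order. With $o(\sqrt m)$ labels, adaptation destroys the whole-sample alignment of every kernel with every target.

## 4 Generalization

Passing to the test set deletes the labelled rows and columns of $G$. This removes most of an eigenvector that sits almost entirely on one labelled point. The quantity that replaces $\Pi$ is

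$$Q=\sum_{i,x}v_i(x)^4\big(1-v_i(x)^2\big)^2.$$

Call $v_i$ *peaked* if $v_i(x_i)^2>3/4$ at some point $x_i$, and *spread* otherwise. Different eigenvectors have different peaks, since $\sum_iv_i(x)^2=1$. Call a spread eigenvector *depleted* if $\|v_i\|_U^2<1/8$.

**Lemma 5** *A spread eigenvector $v_i$ is depleted with probability at most $4p^2$, and $\mathbb E[\xi_i^j\mathbf 1\{v_i\text{ depleted}\}]\le16p\,\mathbb E\xi_i^j$ for $j=2,4$.*

**Proof**: Split $S$ into two parts, each carrying at least $1/4$ of the mass $v_i^2$. To do so, separate a point of mass at least $1/4$ if there is one, and otherwise collect points until their mass first reaches $1/4$. Depletion requires at least half the mass of each part to be labelled. These two events are independent, and each has probability at most $2p$ by Markov's inequality.

Split $\xi_i=\xi'+\xi''$ accordingly. Each summand is independent of the event for the other part. So the expectation is at most $2^{j-1}\cdot2p\,(\mathbb E\xi'^j+\mathbb E\xi''^j)\le16p\,\mathbb E\xi_i^j$. □

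**Theorem 6** *Let $\ell_0=\sqrt m+(mQ)^{1/3}$. For every sequence of kernels and targets:*

*(a) if $\ell/\ell_0\to\infty$, then $A_U(\hat c^2)\ge A^*-o(1)$;*

*(b) if $\ell/\ell_0\to0$ and $\Pi\le(1-\eta)m$ for a fixed $\eta>0$, then $A_U(\hat c^2)\to0$.*

The condition on $\Pi$ excludes only bases in which almost every vector is close to a signed coordinate vector. Section 6 shows that it cannot be dropped.

**Proof**: Let $I$ index the spread eigenvectors. For a peaked $v_i$, let $o_i$ be $v_i$ with its peak entry set to zero, and let $\rho_i=\|o_i\|_2^2$. Put $R_1=\sum\rho_i$ and $R_2=\sum\rho_i^2$. A spread vector contributes between $\|v_i\|_4^4/16$ and $\|v_i\|_4^4$ to $Q$, and a peaked one between $9\rho_i^2/16$ and $2\rho_i^2$. Thus

$$(\Pi_I+R_2)/16\le Q\le\Pi_I+2R_2. \tag{5}$$

For peaked $v_i$ write $\xi_i=(\delta_{x_i}-p)y_{x_i}v_i(x_i)+\xi_i^\circ$. The term $\xi_i^\circ$ is independent of $\delta_{x_i}$, has variance at most $p$, and has fourth moment at most $4p\rho_i^2$. Let $J$ index the peaked vectors whose peak is labelled.

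(a) By (5) and $|I|+R_1\le m$, the hypothesis gives

$$\omega:=\frac{p^2(|I|+R_1)+p(\Pi_I+R_2)}{s^4}\to0. \tag{6}$$

We use nothing else. Decompose

$$G-K_{c^2}=\sum_{i\notin J}(\hat c_i^2-c_i^2)v_iv_i'-\sum_{i\in J}c_i^2v_iv_i'+\sum_{i\in J}\hat c_i^2v_iv_i'.$$

An unlabelled peak contributes at most $p/s=m^{-1/2}$ to $|e_i|$. Hence $\mathbb E\sum_{i\notin J}e_i^4\le C(\omega+1/m)$, and the first sum has Frobenius norm $o(1)$. The second has expected norm at most $\mathbb E\sum_Jc_i^2\le p$.

On $U\times U$ the third sum agrees with $\sum_J\hat c_i^2o_io_i'$. The norm of this matrix is increasing in each coefficient, and

$$\hat c_i^2\le3c_i^2+3(\xi_i^\circ/s)^2+3/s^2.$$

The matrix $O$ with columns $o_i$ has operator norm at most $2$, because the peaks are distinct. So $\|\sum a_io_io_i'\|_F\le4\|a\|_2$ for any coefficients $a$. The terms $c_i^2$ therefore contribute $o(1)$, and so do the terms $(\xi_i^\circ/s)^2$, since $\mathbb E\sum(\xi_i^\circ/s)^4\le4\omega$. For the remaining terms,

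$$\mathbb E\Big\|s^{-2}\sum_Jo_io_i'\Big\|_F^2\le\frac{pR_2+p^2\|O'O\|_F^2}{s^4}\le\frac{pR_2+4p^2R_1}{s^4}\le4\omega.$$

We conclude that $\|(G-K_{c^2})_{UU}\|_F\to0$. The numerator of $A_U(\hat c^2)$ is then $\langle c^2,\beta\rangle+o(1)=A^{*2}+o(1)$, and its denominator is at most $A^*+o(1)$. This proves (a) when $A^*$ is bounded away from zero. When $A^*\to0$ it holds because $A_U\ge0$.

(b) By (2), (3) and $\|c\|_4\le1$, it suffices to show that

$$T=s^{-4}\sum_i\xi_i^4\|v_i\|_U^4\to\infty.$$

Along a subsequence one of the following holds:

1. $s\to0$ and $|I|\ge\eta m/2$;
2. $p\Pi_I\to\infty$ and $p\Pi_I/s^4\to\infty$;
3. $pR_2\to\infty$ and $pR_2/s^4\to\infty$.

Indeed, $\eta m\le m-\Pi\le|I|+2R_1$. So if $s\to0$, either case 1 holds or $R_2\ge R_1^2/m\ge\eta^2m/16$, which gives case 3. If $s$ is bounded away from zero, the hypothesis says that $pQ/s^4=mQ/\ell^3\to\infty$, and (5) gives case 2 or 3.

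In case 1, Lemmas 3 and 5 with Markov's inequality show that the sum of $\xi_i^2$ over undepleted $i\in I$ is $(1+o(1))p|I|$. By Cauchy-Schwarz, $T\ge(1-o(1))p^2|I|/(64s^4)\to\infty$.

In case 2, the same lemmas with $j=4$ give $T\ge(1-o(1))p\Pi_I/(64s^4)\to\infty$.

In case 3, $\sum_J\rho_i^2$ has mean $pR_2$ and variance at most $pR_2$, so it equals $(1+o(1))pR_2$. Given $i\in J$, Chebyshev's and Markov's inequalities show that $|\xi_i|\ge1/2$ and $\|v_i\|_U^2\ge\rho_i/2$, except with probability $O(p)$. The exceptional indices contribute $O(p^2R_2)$ in expectation to $\sum_J\rho_i^2$. Hence $T\ge(1-o(1))pR_2/(64s^4)\to\infty$. □

The Parzen classifier of the adapted kernel predicts $\operatorname{sign}(Gy_L)$, where a zero counts as an error. In the worst case it needs fewer labels than the alignment does.

**Theorem 7** *If $\ell/m^{3/5}\to\infty$, then for every sequence of kernels and targets its error rate on $U$ is at most $1-A^*+o(1)$.*

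**Proof**: We may assume that $A^*$ is bounded away from zero. The vector $Gy_L$ is a positive multiple of $g=\sum_i\hat c_i^3v_i$. By (4), $\mathbb E\|e\|_6^6\le Cpm/s^6=Cm^3/\ell^5\to0$, so $\|\hat c^3-c^3\|_2\to0$. Therefore

$$\langle g,y\rangle/\sqrt m=A^{*2}+o(1),\qquad \|g\|_2^2=\|c\|_6^6+o(1)\le A^{*3}+o(1).$$

If $N$ points of $S$ are classified correctly, then $\langle g,y\rangle\le\sqrt N\|g\|_2$. So $N/m\ge A^*-o(1)$, and the claim follows because $|U|/m\to1$. □

## 5 Algorithms

In [5] it is also suggested that the eigenvector scores be passed through an increasing function, such as an exponential. Call a rule for choosing $\alpha\ge0$ *monotone* if $\alpha_i\le\alpha_j$ whenever $|\hat c_i|<|\hat c_j|$. The rule may otherwise depend on the data in any way. The best worst-case threshold among such rules is $\sqrt m$.

**Theorem 8** *(a) Suppose that all eigenvectors are spread, $\Pi\ge\eta m$ for a fixed $\eta>0$, and $\ell=o(\sqrt m)$. Then every monotone rule has $A_S(\alpha)\to0$ and $A_U(\alpha)\to0$, for every target.*

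*(b) If $\ell/\sqrt m\to\infty$, the monotone rule $\alpha_i=(|\hat c_i|-s^{-1/2})_+^2$ makes both alignments at least $A^*-o(1)$, for every kernel and target.*

**Proof**: (a) By Lemma 5, the probability that some eigenvector is depleted is at most $4mp^2=4s^2\to0$. So (2) and (3) give $A_U(\alpha)\le8A_S(\alpha)+o(1)$, and we need only bound $A_S$.

Since $\Pi\le\sum_i\max_xv_i(x)^2$, at least $\eta m/2$ eigenvectors have an entry whose square is at least $\eta/2$. A point carries at most $2/\eta$ such entries. We can thus select at least $\eta^2m/4$ eigenvectors with such entries at distinct points. Given that its point is labelled, a selected vector has $|\xi_i|\ge\sqrt\eta/2$ except with probability $O(p)$, by Chebyshev's inequality. Consequently the number $N$ of indices with $|\hat c_i|\ge M:=\sqrt\eta/(2s)-1$ tends to infinity, as does $M$.

By monotonicity, $\alpha_i\le\|\alpha\|_2/\sqrt N$ whenever $|\hat c_i|<M$. Hence

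$$A_S(\alpha)\le N^{-1/2}+\sum_{|\hat c_i|\ge M}c_i^2\le N^{-1/2}+\langle\hat c^2,c^2\rangle/M^2\to0.$$

(b) Bennett's inequality [2], for independent centred summands bounded by $1$ with total variance at most $p$, gives $P(|\xi_i|>t)\le2(3p/t)^t$. Take $t=\sqrt s\to\infty$. Either $p\le m^{-1/4}$ or $t\ge m^{1/8}$, and in both cases the bound is $o(1/m)$. So with probability tending to one, $\|e\|_\infty\le s^{-1/2}$. Then $0\le c_i^2-\alpha_i\le4s^{-1/2}|c_i|$ for all $i$, and (1) and (3) finish the proof. □

The obstruction in (a) is that one labelled point can make $\hat c_i$ very large. It disappears if large eigenvector entries are ignored when estimating $c_i$. Let $\Lambda=\ln(m/\ell)$ and $\tau=5\sqrt{\Lambda/\ell}$, and define

$$\tilde c_i=\frac1s\sum_{x\in L}y_xv_i(x)\,\mathbf 1\{v_i(x)^2\le p/\Lambda\},\qquad \tilde\alpha_i=(|\tilde c_i|-\tau)_+^2.$$

This combines the standard truncated mean with the soft thresholding of Donoho and Johnstone [6], whose analysis of Gaussian sequences is the model for the upper bound below.

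**Theorem 9** *Suppose that $8\le\Lambda\le\ell$.*

*(a) For every kernel and target, $A^*-\mathbb EA_S(\tilde\alpha)\le C\sqrt{\Lambda/\ell}$, with $C$ absolute.*

*(b) If $m$ is a power of two, there is a kernel such that every rule for choosing $\alpha$ from the revealed labels has $A^*-\mathbb EA_S(\alpha)\ge\sqrt{\Lambda/(8\ell)}$ for some target.*

**Proof**: (a) The discarded entries of $v_i$ have absolute sum at most $\sqrt{\Lambda/p}$, so the bias of $\tilde c_i$ is at most $\sqrt{\Lambda/\ell}$. Its variance is at most $1/\ell$, and its centred summands are bounded by $(\ell\Lambda)^{-1/2}$. By Bernstein's inequality [2], it deviates from its mean by more than $\sqrt{2t/\ell}+2t/(3\sqrt{\ell\Lambda})$ with probability at most $2\exp(-t)$. Taking $t=2u\Lambda$ gives

$$P(|\tilde c_i-c_i|>u\tau)\le2p^{2u}\qquad(u\ge1).$$

Thus $z_i=(|\tilde c_i-c_i|-\tau)_+$ satisfies $\mathbb Ez_i^j\le C\tau^jp^2$ for $j=2,4$. Since $|c_i|-2\tau-z_i\le\sqrt{\tilde\alpha_i}\le|c_i|+z_i$, we have

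$$|\tilde\alpha_i-c_i^2|\le2|c_i|(2\tau+z_i)+z_i^2.$$

It follows that $\mathbb E\|\tilde\alpha-c^2\|_2\le C\tau(1+\sqrt m\,p\tau)$. Finally $\sqrt m\,p\tau=5\sqrt{p\Lambda}\le5$, and (1) applies.

(b) Let $b$ be the power of two in $[\ell/\Lambda,2\ell/\Lambda)$. Divide $S$ into $b$ blocks, each identified with $\mathbb F_2^k$, where $2^k=m/b$. Take as eigenvectors the normalised parity functions on the blocks, with distinct positive eigenvalues. On each block let $y$ be an independent, uniformly random parity function. Then $c^2$ has $b$ entries equal to $1/b$, so $A^*=b^{-1/2}$.

If $\ell_j$ labels are revealed in block $j$, its parity is conditionally uniform over at least $2^{k-\ell_j}$ candidates. For any rule, therefore,

$$\mathbb E[A_S(\alpha)\mid\text{data}]\le\big\|\mathbb E[c^2\mid\text{data}]\big\|_2\le\frac1b\Big(\sum_j2^{\ell_j-k}\Big)^{1/2}.$$

Now $\mathbb E2^{\ell_j}=(1+p)^{m/b}\le\exp(\ell/b)\le m/\ell$, so $\mathbb E2^{\ell_j-k}\le b/\ell\le1/4$. Jensen's inequality gives $\mathbb EA_S(\alpha)\le A^*/2$. Some target thus suffers a loss of at least $1/(2\sqrt b)\ge\sqrt{\Lambda/(8\ell)}$. □

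By (1) and (3), the truncated rule also has test alignment at least $A^*-o(1)$ whenever $\ln m\ll\ell\ll m$.

## 6 Examples

The first example attains the worst case in Theorems 4, 6 and 8, and shows that the exponent in Theorem 7 cannot be lowered.

**Theorem 10** *For each $m=4r$, with $r$ a power of two, there are a target and a positive definite kernel $K$ with distinct eigenvalues such that:*

*(a) $K$ has whole-sample and test alignment $1-o(1)$, and its Parzen classifier makes no error once one label is known;*

*(b) both alignments of $G$ tend to zero if $\ell=o(m^{2/3})$, and those of every monotone rule do so if $\ell=o(\sqrt m)$;*

*(c) the Parzen classifier of $G$ has test error tending to $1/2$ if $\ell=o(m^{3/5})$.*

**Proof**: Index the points by $(a,\sigma)$ with $1\le a\le2r$ and $\sigma=\pm1$. Let $H_n$ be the symmetric Sylvester-Hadamard matrix with entries $\pm1$, and put

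$$B=\begin{pmatrix}0&H_r\\-H_r&0\end{pmatrix},\qquad W=\sqrt r\,\mathrm{Id}+B.$$

Since $B$ is skew-symmetric, $W'W=2r\,\mathrm{Id}$. So the *even* vectors $(H_{2r})_{ab}/\sqrt m$ and the *odd* vectors $\sigma W_{ab}/\sqrt m$, for $1\le b\le2r$, form an orthonormal basis. Let $v_1$ be a nonconstant even vector, let $y=\sqrt m\,v_1$, and set $K=yy'+\sum_{i\ge2}\lambda_iv_iv_i'$ with distinct $\lambda_i\in(0,1/m)$.

Every entry of $K$ is within $1/m$ of the corresponding entry of $yy'$, which proves (a). All eigenvectors are spread, and each odd one has two entries of size $1/2$. So $\Pi\le m/4$, and both $\Pi$ and $Q$ are of order $m$. Theorems 4, 6 and 8 give (b).

For (c), the two points $(a,\pm1)$ have a common label $y_a$. The variables $\varepsilon_a=y_a(\delta_{(a,1)}-\delta_{(a,-1)})$ are independent and symmetric, take values in $\{0,\pm1\}$, and have variance $2p(1-p)$. The odd coefficients satisfy

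$$\ell\hat c_b=\sqrt r\,\varepsilon_b+\zeta_b,\qquad \zeta=B'\varepsilon.$$

Here $\zeta_b$ is independent of $\varepsilon_b$, and $\mathbb E\zeta_b^{2j}\le C\ell^j$ for $j\le3$. Cubing gives $\ell^3\hat c_b^3=r^{3/2}\varepsilon_b+\theta_b$, where

$$\mathbb E\theta_b^2\le C(r^2p\ell+rp\ell^2+\ell^3)\le Cm\ell^2.$$

The classifier is the sign of $\sqrt m\sum_i\hat c_i^3v_i$. The odd part of this vector at $(a,\sigma)$ is

$$\sigma\ell^{-3}\Big(r^2\varepsilon_a+r^{3/2}(B\varepsilon)_a+(W\theta)_a\Big).$$

Choose $a$ uniformly at random. With probability tending to one, $\varepsilon_a=0$. By the central limit theorem, $(B\varepsilon)_a/\sqrt{\ell/2}$ tends in law to a standard normal variable. The mean square of $(W\theta)_a$ is $\mathbb E\|\theta\|_2^2\le Cm^2\ell^2=o(r^3\ell)$. So the odd part, divided by $(m^3/\ell^5)^{1/2}$, has a nondegenerate normal limit.

By (4), the even part has mean square

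$$\sum_{i\text{ even}}\mathbb E\hat c_i^6\le C\Big(1+\frac{mp^3+p}{s^6}\Big)=o(m^3/\ell^5).$$

Hence the odd part is the larger in absolute value for all but an $o(1)$ fraction of the pairs. In each such pair exactly one point is misclassified. As $|U|/m\to1$, (c) follows. □

For $m^{3/5}\ll\ell\ll m^{2/3}$, this adapted kernel has test alignment tending to zero and, by Theorem 7, test error tending to zero as well.

Failure on the test set also occurs for a standard kernel on random data. The proof uses close pairs of points, whose role in the spectra of distance matrices is described in [1], and the bump function estimate used for the Laplace kernel in [8].

**Theorem 11** *Fix a dimension $d$, a bandwidth $\gamma>0$ and a measurable target $y:[0,1]^d\to\{-1,1\}$. Let the sample be independent and uniform on the cube, and let $k(x,z)=\exp(-\|x-z\|/\gamma)$. The test alignment of $K$ tends to a positive constant. If $\ell=o(\sqrt m)$, that of $G$ tends to zero.*

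**Proof**: The first claim follows from the law of large numbers for U-statistics. The limit is positive because $k$ has a positive Fourier transform, proportional to $(1+\gamma^2\|w\|^2)^{-(d+1)/2}$.

Let $q=m^{-1/d}$. Fix a smooth $\psi$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. By scaling in the Fourier domain, every translate of $\psi(\cdot/q)$ has squared norm at most $C/q$ in the Hilbert space of $k$.

Fix a small $\epsilon\in(0,1/2)$. Call a sample point $x$ *paired* if another sample point $z$ lies within $\epsilon q$ of it and no third lies within $q$ of it. Let $\mathbf 1_x$ denote a coordinate vector. For such a pair, and a unit eigenvector $v$ with eigenvalue $\lambda$,

$$\lambda(v(x)-v(z))^2\le(\mathbf 1_x-\mathbf 1_z)'K(\mathbf 1_x-\mathbf 1_z)\le2\epsilon q/\gamma.$$

The function $\sum_{u\in S}v(u)k(u,\cdot)$ has squared norm $\lambda$, and its inner product with $\psi((\cdot-x)/q)$ is $v(x)+v(z)$. So $(v(x)+v(z))^2\le C\lambda/q$. Combining the two bounds gives $(v(x)^2-v(z)^2)^2\le2C\epsilon/\gamma$. If $\epsilon$ is small enough this is below $1/4$, and $x$ cannot be a peak.

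The probability that a given point is paired tends to a positive constant. Any ball of radius $q$ contains a bounded number of paired points, so moving one sample point changes their total number by a bounded amount. By McDiarmid's inequality [2], at least $\eta m$ points are paired with probability tending to one, for some fixed $\eta>0$. Then at least $\eta m$ eigenvectors are spread, and $\Pi\le(1-\eta/4)m$. Apply Theorem 6(b) conditionally on the sample. □

**Remark.** Both ends of the range of thresholds arise from familiar structures. A real Fourier basis has $\Pi\le2$, so its threshold is $\sqrt m$. A normalised kernel on the leaves of a dendrogram that depends only on the lowest common ancestor has the eigenvector $(\mathbf 1_x-\mathbf 1_z)/\sqrt2$ for each pair of sibling leaves. If a fixed fraction of the points lie in such pairs, with simple eigenvalues, its threshold is $m^{2/3}$.

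**Remark.** Let the $v_i$ be the columns of the reflection that exchanges $\mathbf 1_1$ and $y/\sqrt m$, so that $A^*=1$. For large $m$ only $v_1$ is spread, and $\rho_i=O(1/m)$ for the others. Then (6) holds for every $\ell\to\infty$, so $A_U(\hat c^2)\to1$. Some condition on the basis is therefore needed in Theorem 6(b).

The same basis defeats another possible reading of [5], in which each eigenvector is renormalised on $L$, giving $\alpha_i=\langle v_i,y_L\rangle^2/(|L|\,\|v_i\|_L^2)\le1$. If points $1$ and $i$ are unlabelled, then $v_i$ is proportional to $y$ on $L$, and $\alpha_i=1$. By (2), $A_U(\alpha)=O(m^{-1/2})$ throughout the range $\ell=o(m)$.

## 7 Conclusions

The concentration of the alignment of a fixed kernel does not carry over to spectral adaptation when labels are scarce. In the regime $1\ll\ell\ll m$, the method of [5] needs between $m^{1/2}$ and $m^{2/3}$ labels to retain any whole-sample alignment, and the fourth powers of the eigenvector entries determine where in this range a kernel falls. Monotone reweighting can improve the worst case only to $m^{1/2}$. Truncation and thresholding reduce the requirement to logarithmic order, which is optimal.

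We have not determined the order of $\Pi$ or $Q$ for the Gaussian kernel on random data, which would locate its threshold within this range.
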